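# The Price of Unknown Action Maps: A $K^{3/4}$ Speedup Law for Personalized Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated reinforcement learning aims at linear speedup: $K$ agents in related environments should each need $K$ times fewer samples than an agent learning alone. We show that this is impossible when the agents must explore, even if their environments differ by one bit. We study agents that share an MDP with $S$ states and act through unknown permutations of its actions. If each permutation is either the identity or one fixed swap, every algorithm needs $\tilde\Omega(S/K^{3/4})$ episodes per agent, regardless of communication and computation.

The exponent $3/4$ is optimal. For MDPs whose action effects can be detected by a small family of tests, a class that contains our hard instances, we give an algorithm that finds a near-optimal policy for every agent with $\tilde O(S/K^{3/4})$ episodes each, whenever $K\le S^{4/9}$. For arbitrary MDPs and all $K$, a polynomial-time variant uses $\tilde O(1+S/\sqrt K)$ episodes each. Linear speedup returns if the maps are known or if a simulator can query arbitrary states.

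## 1 Introduction

Collaborative policy training is attractive because interaction is expensive and can be divided among agents. In identical environments this division is essentially lossless, and the per-agent sample complexity falls in proportion to the number of agents [3, 4, 5]. Real agents differ, however, and a policy that suits one may fail on another. A central goal is therefore to retain linear speedup while giving each agent its own policy.

Several recent works make progress toward this goal. Wang, Yang, and Su [1, 2] analyzed actor–critic and TD methods with a shared critic subspace, assuming that every policy considered explores the feature space. Labbi et al. [6] studied speedup and personalization in linear stochastic approximation. Liang et al. [7] treated exploration when all environments are close to a reference MDP. These results do not determine whether substantially different agents can share the cost of exploration.

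The experiments of [1] suggest a simple test case, although their theory does not address it. Their agents control the same robot through different *action maps*, which permute and rescale the actions. In their grouped setup there are only two maps. An agent's private information is then one bit, and one might expect its cost to be additive: learn the bit, translate the actions, and pool the data. We show that its cost grows polynomially with the number of agents.

**Contributions.** We study a finite-action version of this setting, with the goal of a globally near-optimal policy for each agent.

- We prove that one unknown swap of two actions limits the speedup to $K^{3/4}$, up to logarithmic factors (Theorem 2). The bound is unconditional. It holds although the agents have the same optimal value function and the server sees all their data.
- We propose an algorithm, **pFedAlign**, that attains the speedup $K^{3/4}$ when action effects are visible and $K\le S^{4/9}$ (Theorem 1(a)). It needs no coverage, ergodicity, or separation between the environments.
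- For arbitrary MDPs we obtain a $\sqrt K$ speedup in polynomial time. With a generative model we obtain linear speedup (Theorem 1(b, c)).
- The main step in the upper bound finds a route to an unknown set of $m$ states using about $\sqrt m$ samples per state. Planning for the individual states would take about $m$ samples per state.

Related work and the origins of our tools are discussed in Appendix A.

## 2 Preliminaries

**Markov decision process.** An MDP $\mathcal M=\langle\mathcal S,\mathcal A,H,P,G\rangle$ has $S$ states, divided into known layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and $A\ge2$ actions. The unknown kernel $P$ moves each layer to the next. The value $J(\pi)$ of a policy is its probability of ending in the known goal set $G\subseteq\mathcal S_H$. We write $Pf(s,b)=\sum_{s'}P(s'\mid s,b)f(s')$.

This form covers discounted problems with rewards in $[0,1]$ and normalized values. Stop with probability $1-\gamma$ at each step, declare success with probability equal to the current reward, and truncate at $H=O(\log(1/\epsilon)/(1-\gamma))$. The number of states grows by a factor $O(H)$.

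**Speedup.** We are interested in the dependence on $S$ and $K$. The notation $\tilde O$ hides factors polynomial in $A$, $H$, $1/\epsilon$, and $\log(SK)$. A single agent needs $\tilde\Theta(S)$ episodes to find an $\epsilon$-optimal policy; see [8], or take $K=1$ below. A method using $n$ episodes per agent therefore has speedup $S/n$.

## 3 Problem Formulation

There are $K$ agents and one server. Agent $k$ has an unknown permutation $\sigma_k$ of $\mathcal A$, and its kernel is
$$P^k(\cdot\mid s,a)=P(\cdot\mid s,\sigma_k(a)).$$
We call $\sigma_k(a)$ the *latent action*. Let $J^k$ be agent $k$'s objective. All agents have the same optimal value $J^*$, but their optimal policies differ.

Every episode starts at $s_0$. The server sees all observations and may choose agents and actions adaptively. Each agent runs at most $n$ episodes. The output is a policy $\pi^k$ for each agent, and the goal is $J^k(\pi^k)\ge J^*-\epsilon$.

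## 4 Algorithm: Personalized Federated Alignment

The permutations need not be identifiable, since two actions may behave alike at every state that is easy to reach. The algorithm identifies only the distinctions that it can exploit.

**Pooled MDP.** We maintain a partition $\mathcal C$ of the latent actions into labeled *cells*. Each agent knows which of its own actions belong to each cell. Playing a cell means playing a uniformly random action in it. Every agent can thus execute exactly the same *pooled MDP*,
$$\bar P(\cdot\mid s,c)=\frac1{|c|}\sum_{b\in c}P(\cdot\mid s,b).$$
Exploring this MDP produces a set $\mathcal K$ of *known* states. For a pooled policy $\pi$ started at $s$, let $d_s^\pi(Z)$ be the probability of entering $Z$ with all earlier states known. Let $V_Z(s)=\max_\pi d_s^\pi(Z)$. We omit $s$ when $s=s_0$.

**Probes.** A *test* is a function $f:\mathcal S\to[0,1]$. Its *contrast* at $s$ is the vector
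$$v_{s,f}(b)=Pf(s,b)-\bar Pf(s,c),\qquad b\in c\in\mathcal C .$$
A *probe* consists of a pooled policy, a set $N\subseteq\mathcal S_h$, and a test $f_s$ for each $s\in N$. Its contrast is
$$u=\mathbb E[v_{s_h,f_{s_h}}\mid s_h\in N].$$
If $u$ is large and $N$ is hit often enough, every agent can run the probe and split the same cell (Lemma 5).

**Finding a probe.** Put $L=\min\{K^{1/4},S^{1/9}\}$. We combine two procedures.

- **Screen** compares pairs of observations from the same agent. These comparisons do not depend on its permutation. They locate all but about $L^2$ of the states with a large contrast.
- **Search** looks for a policy that reaches a state with a large contrast, including the states that Screen missed.

Appendices D and E specify the procedures.

> **Algorithm 1: pFedAlign**
> 1. Set $\mathcal C=\{\mathcal A\}$.
> 2. Explore the pooled MDP to obtain $\mathcal K$.
> 3. For $h=0,\dots,H-1$, run Screen and then Search at layer $h$. If either returns a probe, have all agents run it, split a cell, and return to Step 2.
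> 4. Compute a pooled policy $\pi$ with $d^\pi(G)\ge V_G-\epsilon/4$. Each agent executes $\pi$ using its own copies of the cells.

There are at most $A-1$ splits.

**Remark 1 (Intuition for the exponent).** Suppose $K=L^4$ and $n=S/L^3$, with visits spread evenly. Each state receives $Kn/S=L$ visits. A given pair of states is visited by a common agent about $K(n/S)^2=L^{-2}$ times.

Comparisons within agents therefore connect a set of informative states once its size exceeds $L^2$. A reachable set smaller than $L^2$ is concentrated enough to be found from $L$ samples per state. With fewer episodes, a set of size about $L^2$ escapes both methods.

## 5 Sample Complexity Analysis

Only the upper bound with exponent $3/4$ uses the following assumption.

**Assumption 1 (Visible action effects).** There are a known finite family $\mathcal F$ of tests and a known $\Delta\ge1$ such that, for all $s,b,b'$,
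$$d_{TV}\big(P(\cdot\mid s,b),P(\cdot\mid s,b')\big)\le\Delta\max_{f\in\mathcal F}|Pf(s,b)-Pf(s,b')|.$$

For example, suppose that changing the action changes the probabilities of at most $2\Delta$ successors. Then the assumption holds with the indicators of single states as tests. The rest of the kernel may be arbitrary and dense. No lower bound on the differences between actions is required.

Whenever this assumption is used, $\tilde O$ also hides a polynomial in $\Delta$ and $\log|\mathcal F|$. We define the *signal states* at layer $h$ by
$$R_h=\Big\{s\in\mathcal K\cap\mathcal S_h:\max_{f\in\mathcal F}\|v_{s,f}\|_\infty\ge\delta\Big\},\qquad \delta=\frac{\epsilon}{8H\Delta}.$$

### 5.1 Main Results

The lemmas hold with high probability, as explained in Appendix B. The first lets us pursue a shrinking goal with few rounds of fresh data, even when its value is small.

**Lemma 1 (Planning for shrinking goals).** Fix a layer $h$ and $\iota\in(0,1)$. Given polynomially many goals $W\subseteq\mathcal S_h$, draw $\tilde O(1/\iota)$ fresh transitions from each known state and cell in the earlier layers. In polynomial time we can compute pooled policies $\pi_W$ and estimates $\hat V_W$ with the following properties.

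1. For all $s$ in layers at most $h$,
$$V_W(s)/5\le\hat V_W(s)\le5d_s^{\pi_W}(W)+2\iota .$$
2. There is $T=O(H^2\log A\,\log(2/\iota))$ such that the following holds. If $W_1\supseteq\dots\supseteq W_{T+1}$ are chosen adaptively, each plan uses fresh data, and $d^{\pi_{W_t}}(W_{t+1})\le\iota$ for all $t\le T$, then $V_{W_{T+1}}\le14\iota$.

**Lemma 2 (Pooled exploration).** With $\tilde O(S)$ episodes in total and polynomial time, we obtain a set $\mathcal K\supseteq\mathcal S_H$ with $V_{\mathcal S\setminus\mathcal K}\le\epsilon/4$. For each $h<H$, we also obtain a pooled policy whose state law $\rho_h$ at layer $h$ satisfies $\rho_h(s)\ge1/\tilde O(S)$ on $\mathcal K\cap\mathcal S_h$.

Call a probe *usable* if its hit probability is at least $L^3/\tilde O(S)$ and $\|u\|_\infty\ge1/\tilde O(1)$.

**Lemma 3 (Screening).** With $\tilde O(S/L^3)$ episodes per agent, Screen returns either a usable probe or a set $W_0\subseteq\mathcal K\cap\mathcal S_h$ satisfying
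$$|W_0|\le8AL^5,\qquad |R_h\setminus W_0|\le4AL^2 .$$

**Lemma 4 (Searching).** Given such a set $W_0$, Search uses $\tilde O(S/L^3)$ episodes per agent. Either it returns a usable probe, or $V_{R_h}\le\epsilon/(4H)$.

**Theorem 1 (Upper bounds).** Let $\epsilon\in(0,1/2)$. With probability at least $1-\epsilon$, every agent can obtain an $\epsilon$-optimal policy within the following per-agent budgets.

**(a)** Under Assumption 1, Algorithm 1 uses
$$n=\tilde O\big(S/K^{3/4}+S^{2/3}\big).$$
In particular, $n=\tilde O(S/K^{3/4})$ for $K\le S^{4/9}$.

**(b)** For every MDP, a polynomial-time variant uses $n=\tilde O(1+S/\sqrt K)$.

**(c)** For every MDP, $n=\tilde O(1+S/K)$ suffices in polynomial time if the permutations are known, or if each agent can query its kernel at arbitrary state–action pairs.

**Theorem 2 (Lower bound).** Let $D$ be a power of two, let $K\ge1$, and suppose
$$1\le n\le\frac{10^{-4}D}{K^{3/4}\log^{1/4}(eK)} .$$
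For every algorithm using at most $n$ episodes per agent, there is an instance with $S=3D+1$, $A=3$, and $H=\log_2D+2$ on which
$$\mathbb E\Big[\frac1K\sum_{k=1}^K\big(J^*-J^k(\pi^k)\big)\Big]\ge0.4 .$$
Each $\sigma_k$ is either the identity or one fixed transposition. Assumption 1 holds with $\Delta=1$ and $|\mathcal F|=S$.

On these instances, at constant accuracy, all factors hidden in Theorem 1(a) are polylogarithmic. The two theorems therefore determine the optimal exponent for $K\le S^{4/9}$.

**Remark 2 (Other models of heterogeneity).** The hard instances contain only two environments. Their kernels span a space of dimension at most two, as do their value functions under any fixed policy. Their optimal value functions coincide. Hence none of these properties, alone or together, guarantees linear speedup. This does not contradict [1], which studies stationary points under an exploration assumption and a subspace fixed across policies.

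## 6 Conclusion and Discussions

Exploration alone permits linear speedup, and so do unknown action maps alone. Together they reduce the optimal speedup to $K^{3/4}$. The obstruction is circular: the agents need informative states to align their actions, and they need aligned data to recognize those states.

Our matching upper bound has three limitations. It uses Assumption 1, it requires $K\le S^{4/9}$, and Screen performs an exhaustive search. Without these restrictions, we show only that the exponent lies between $1/2$ and $3/4$. We have also not optimized the dependence on $A$, $H$, or $\epsilon$.

## References

1. L. M. Wang, P. Yang, L. Su. Collaborative yet personalized policy training: Single-timescale federated actor-critic. arXiv:2605.14423, 2026.
2. L. M. Wang, P. Yang, L. Su. Personalized multi-agent average reward TD-learning via joint linear approximation. arXiv:2603.02426, 2026.
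3. S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.
4. J. Woo, G. Joshi, Y. Chi. The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. ICML, 2023.
5. Z. Zheng, F. Gao, L. Xue, J. Yang. Federated Q-learning: Linear regret speedup with low communication cost. ICLR, 2024.
6. S. Labbi, P. Mangold, E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
7. Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
8. C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
9. E. Brunskill, L. Li. Sample complexity of multi-task reinforcement learning. UAI, 2013.
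10. J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reinforcement learning in reward-mixing MDPs. NeurIPS, 2021.
11. D. Nagaraj, S. Kowshik, N. Agarwal, P. Netrapalli, P. Jain. Multi-user reinforcement learning with low rank rewards. ICML, 2023.
12. J. Woo, G. Joshi, Y. Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.
13. J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
14. Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. NeurIPS, 2022.
15. A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
16. M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
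17. T. Dam, P. Klink, C. D'Eramo, J. Peters, J. Pajarinen. Generalized mean estimation in Monte-Carlo tree search. IJCAI, 2020.
18. Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. Annals of Statistics, 2013.
19. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.
20. O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

# Appendices

## A Related Work

**Finitely many environments.** Brunskill and Li [9] cluster tasks drawn from finitely many MDPs. They assume separation and let early tasks explore their own environments, which our agents cannot afford. The closest precedent for Theorem 1(b) is Kwon et al. [10]. They use pairwise moments to learn a mixture of two reward models, redrawn every episode, with a total cost quadratic in $S$.

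**Shared dynamics or representations.** Nagaraj et al. [11] and Woo et al. [12] study exploration with personalized rewards. Hu et al. [13] and Cheng et al. [14] study tasks with a shared low-dimensional representation. Our individual MDPs need not have low rank. Agarwal et al. [15] show that transfer to a new task can fail without a generative model. Theorem 2 concerns the participating agents themselves and quantifies their speedup.

**Tools.** Known-state arguments go back to Kearns and Singh [16], and power-mean backups appear in [17]. Screen combines pairwise moments with the exhaustive search familiar from sparse PCA [18]. The lower bound uses the birthday barrier of uniformity testing [19]. It also uses the fact that parities on a forest look independent, as in the bipartiteness lower bound of Goldreich and Ron [20].

## B Notations and Preliminary Results

All estimates use fresh episodes and Chernoff or Hoeffding bounds. Sample sizes include enough logarithmic factors that all estimates hold together with probability at least $1-\epsilon$. We argue on this event. The algorithm halts if it would exceed its budget.

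A batch that any agent could run is assigned to the least loaded agent. If such batches total $N$ episodes and none exceeds $b$, they add at most $N/K+b$ to the maximum load.

We use three elementary operations.

- **Sampling.** Follow the policy for $\rho_h$ and then play a random cell. Across the layers, $\tilde O(jS)$ episodes give $j$ independent transitions from each known nonterminal state and cell.
- **Additive planning.** Fix $Z$ and an accuracy $1/\tilde O(1)$. Backward induction with $\tilde O(1)$ samples per pair estimates $V_Z(s)$ uniformly and gives a policy optimal to that accuracy. This follows by applying Hoeffding's inequality to the fixed function $V_Z(\cdot)$ and summing errors over layers.
- **Checking at level $\iota$.** With $\tilde O(1/\iota)$ episodes of $\pi$, we obtain a check that passes if $d^\pi(Z)\ge\iota$ and fails if $d^\pi(Z)\le\iota/4$.

**Lemma 5 (Splitting a cell).** Suppose a probe has hit probability at least $p$ and $\|u\|_\infty\ge\eta$. Then all agents can split the same cell using $\tilde O(1/(p\eta^2))$ episodes each.

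*Proof.* Let $\mu(b)=\mathbb E[Pf_{s_h}(s_h,b)\mid s_h\in N]$. This vector is the same for all agents because the policy is pooled. By playing a uniform action at each hit, agent $k$ estimates $\mu\circ\sigma_k$ to accuracy $\eta/(10A)$.

Since $u$ is $\mu$ centered within cells, $\mu$ has range at least $\eta$ in some cell. Agent 1 therefore finds a cell with a gap of at least $0.8\eta/A$ between consecutive estimates. It announces the cell and the midpoint of the gap. Two agents' estimates for the same latent action differ by at most $0.2\eta/A$, so thresholding at this midpoint gives everyone the same split. ∎

A *panel* is a set $N\subseteq\mathcal K\cap\mathcal S_h$ with a test $f_s\in\mathcal F$ for each member. Define
$$u_N=\mathbb E_{s\sim\rho_h}[v_{s,f_s}\mid s\in N].$$
The next lemma holds for any fixed finite family $\mathcal F$.

**Lemma 6 (Pair statistics).** Suppose positive integers $n_0,j$ satisfy
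$$K\min\{1,n_0j/S\}^2\ge j/2 .$$
With $\tilde O(n_0)$ episodes per agent, we can estimate $\langle u_N,u_{N'}\rangle$ to any accuracy $1/\tilde O(1)$, simultaneously for all panels of size $j$.

*Proof.* Each agent runs $\kappa$ blocks, each with two halves of $n_0$ episodes. An episode samples $s\sim\rho_h$, plays a uniform action $a$, and observes $s'$.

For given $N,N'$, call a block *useful* if its first half hits $N$ and its second half hits $N'$. From the first hit in the first half, form
$$y=A f_s(s')\,\Pi_k e_a,$$
where $\Pi_k$ subtracts cell means in agent $k$'s coordinates. Form $y'$ from the second half in the same way.

Given that the block is useful, $y$ and $y'$ are independent with means $u_N\circ\sigma_k$ and $u_{N'}\circ\sigma_k$. Thus $\langle y,y'\rangle$ has mean $\langle u_N,u_{N'}\rangle$ and absolute value at most $A^2$.

By Lemma 2 and the hypothesis, the expected number of useful blocks is at least $\kappa j/\tilde O(1)$. Their average therefore has the required accuracy except with probability $O(\exp(-\kappa j/\tilde O(1)))$. There are at most $(S|\mathcal F|)^{2j}$ pairs of panels, so $\kappa=\tilde O(1)$ suffices. ∎

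## C Proofs of Lemmas 1 and 2 (Planning and Exploration)

### C.1 Proof of Lemma 1

**Soft values.** Let $p=\lceil H\log A\rceil$. Set $\Phi=\mathbf 1_W+\iota$ on layer $h$, and $\Phi=\iota$ at unknown states in earlier layers. At the remaining earlier states, set
$$Q(s,c)=\bar P\Phi(s,c),\qquad \Phi(s)=\Big(\frac1{|\mathcal C|}\sum_cQ(s,c)^p\Big)^{1/p}.$$
Then $\iota\le\Phi\le2$. Each backup is at least $A^{-1/p}$ times the maximum, so $\Phi(s)\ge V_W(s)/e$.

The derivative of a backup with respect to $Q(s,c)$ is
$$g(c\mid s)=\frac1{|\mathcal C|}\Big(\frac{Q(s,c)}{\Phi(s)}\Big)^{p-1}.$$
Jensen's inequality gives $\sum_cg(c\mid s)\le1$, and direct substitution gives $\sum_cg(c\mid s)Q(s,c)=\Phi(s)$. Treat $g$ as a policy that may stop. Unrolling the last identity yields
$$\Phi(s)\le d_s^g(W)+\iota .\tag{1}$$

**Estimation.** Compute $\hat Q$ and $\hat\Phi$ with the empirical kernel. Since $\Phi\in[\iota,2]$, the stated sample size makes every empirical mean of the fixed function $\Phi$ accurate to a factor $e^{\pm1/(2pH^2)}$. Backups are monotone and homogeneous. By induction, $\hat Q/Q$ and $\hat\Phi/\Phi$ lie within $e^{\pm1/(2pH)}$.

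Set $\hat V_W=\hat\Phi$ and $\pi_W(c\mid s)\propto\hat Q(s,c)^{p-1}$. Then $\pi_W\ge e^{-1/H}g$, so every $Z\subseteq\mathcal S_h$ satisfies
$$d_s^g(Z)\le e\,d_s^{\pi_W}(Z).\tag{2}$$
Part 1 follows from $\Phi\ge V_W/e$, (1), (2), and $e^{3/2}<5$.

**Shrinking the goal.** Suppose $W'\subseteq W$ and $d^{\pi_W}(W')\le\iota$. By (1) and (2),
$$d^g(W\setminus W')\ge\Phi(s_0)-4\iota .$$
For $x\in[0,1]$, lower the terminal values on $W\setminus W'$ by $x$, and denote the resulting quantities by $\Phi_x,Q_x,g_x$. Monotonicity and homogeneity give $Q_x\ge(1-x)Q$ and $\Phi_x\le\Phi$. Hence $g_x\ge(1-x)^pg$.

For $x\le1/(2pH)$, the chain rule now gives
$$-\frac{d}{dx}\Phi_x(s_0)=d^{g_x}(W\setminus W')\ge\tfrac12d^g(W\setminus W').$$
The soft value for $W'$ is $\Phi_1$. Integrating and using monotonicity,
$$\Phi_1(s_0)-4\iota\le\Big(1-\frac1{4pH}\Big)\big(\Phi(s_0)-4\iota\big).$$
After $T=\lceil4pH\log(2/\iota)\rceil$ rounds, the soft value is at most $5\iota$. The true value is then at most $5e\iota<14\iota$. ∎

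### C.2 Proof of Lemma 2

Declare $s_0$ and all terminal states known. Process layers $h=1,\dots,H-1$ in order, with $\iota=\epsilon/(56H)$ and $W_1=\mathcal S_h$. The earlier layers can be sampled by induction.

In round $t$, compute $\pi_{W_t}$ by Lemma 1 and run it for $\tilde O(S)$ episodes. The visit counts let us remove from $W_t$ every state with $d^{\pi_{W_t}}(s)\ge\iota/S$, while removing none with $d^{\pi_{W_t}}(s)<\iota/(4S)$. The remaining set $W_{t+1}$ has mass at most $\iota$ under $\pi_{W_t}$.

After $T$ rounds, declare the removed states known. The uniform mixture of the $T$ policies reaches each with probability at least $\iota/(4ST)$. By Lemma 1, the remaining states have value at most $14\iota$. Summing over layers proves the lemma. ∎

## D Proof of Lemma 3 (Screening)

Let $m=\lceil L^2\rceil$ and $m_1=\lceil L^3\rceil$. Since $K\ge L^4$, both sizes satisfy the hypothesis of Lemma 6 with $n_0=\lceil S/L^3\rceil$. Estimate $\|u_N\|_2^2$ to accuracy $\delta^2/(16A)$ for all panels of these sizes.

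We use the following pigeonhole observation.

> (∗) If $2Aj$ states each have a test with $\|v_{s,f}\|_\infty\ge\eta$, then $j$ of them form a panel with $\|u_N\|_2\ge\eta$.

Indeed, $j$ of these contrasts are large in the same coordinate with the same sign. Every weighted average of them is also large in that coordinate.

**Large panels.** If a panel of size $m_1$ has estimate at least $\delta^2/(8A)$, return it as a probe with the policy for $\rho_h$. It has $\|u_N\|_\infty\ge\delta/(4A)$ and hit probability at least $L^3/\tilde O(S)$, so it is usable.

Otherwise, (∗) shows that fewer than $2Am_1$ known states in this layer have a test with
$$\|v_{s,f}\|_\infty\ge\delta/(2\sqrt A).\tag{3}$$

**Small panels.** Choose a maximal family of disjoint panels of size $m$ whose estimates are at least $\delta^2/2$. Let $W_0$ be their union. Each has $\|u_N\|_2\ge\delta/2$ and therefore contains a state satisfying (3). It follows that $|W_0|\le2Am_1m\le8AL^5$.

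If $R_h\setminus W_0$ had $2Am$ members, (∗) would supply another admissible panel. This contradicts maximality, so $|R_h\setminus W_0|<2Am\le4AL^2$. ∎

## E Proof of Lemma 4 (Searching)

Set
$$\beta=\frac{\epsilon}{8H},\qquad \iota=\frac1{35L},\qquad \iota_1=\frac{\beta}{56H},\qquad \iota_2=\frac{\beta^2}{1000AHL}.$$
We maintain a set $\mathcal U$ of uninspected states, initially $\mathcal K\cap\mathcal S_h$.

### E.1 Inspection

Suppose one agent runs a batch of a fixed pooled policy, playing uniformly at layer $h$. If it visits $s\in\mathcal U$ at least $\ell=\tilde O(1)$ times, it can estimate every $v_{s,f}$ in its own coordinates to accuracy $\delta/4$.

If some estimate has sup norm at least $3\delta/4$, we return the corresponding single-state probe. Its contrast is at least $\delta/2$. By Chernoff's bound, its hit probability is at least $\ell/2$ divided by the batch length. Otherwise, we remove $s$ from $\mathcal U$. We call this an *inspection*. No state of $R_h$ is ever removed.

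A *job* starts from a policy $\pi$ and a set $Z\subseteq\mathcal U$ with $d^\pi(Z)\ge\alpha$, for a known $\alpha$. For $j=1,2,4,\dots$, it runs a batch of
$$\big\lceil4\ell j\log(eS)/\alpha\big\rceil$$
episodes. It stops when a batch visits at least $j$ states of $Z$ at least $\ell$ times each, and it inspects those states.

The job stops at some $j\le|Z|$. To see this, sort $Z$ by $d^\pi$. The harmonic sum shows that, for some $i$, the $i$th probability is at least $\alpha/(i\log(eS))$. Take the power of two with $j\le i<2j$. Each of the first $j$ states then has at least $2\ell$ expected visits.

Every job below has $\alpha\ge1/\tilde O(L)$ and $|Z|\le\tilde O(S/L^4)$. Its batches therefore have length $\tilde O(S/L^3)$, any probe it returns is usable, and it costs $\tilde O(L)$ episodes per inspected state.

### E.2 The procedure

**Step 1: Lists.** Apply Lemma 1, with parameter $\iota$, to all singleton goals in $\mathcal K\cap\mathcal S_h$. For each known $s$ in a layer at most $h$, define
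$$\Lambda(s)=\{z\in\mathcal K\cap\mathcal S_h:\hat V_{\{z\}}(s)\ge7\iota\}.$$
Lemma 1 gives
$$z\in\Lambda(s)\ \Rightarrow\ d_s^{\pi_{\{z\}}}(z)\ge\iota,\qquad z\notin\Lambda(s)\ \Rightarrow\ V_{\{z\}}(s)<1/L.\tag{4}$$
At layer $h$ we have $\Lambda(z)=\{z\}$. Keep these lists and policies fixed.

**Step 2: Long lists.** Call $s$ *wide* if $|\Lambda(s)\cap\mathcal U|>L^4$. The set of wide states only shrinks. For each layer $g<h$, run the $T$ rounds of Lemma 1 with parameter $\iota_1$, using the currently wide states of layer $g$ as the goal.

In a round with policy $\pi$, repeat the following while the check for reaching these states passes at level $\iota_1$.

1. Greedily choose $Z\subseteq\mathcal U$ that meets the list of every wide state. Each choice can meet an $L^4/S$ fraction of the remaining lists, so $|Z|\le1+(S/L^4)\log S$.
2. Define a policy that follows $\pi$ to layer $g$. At a wide state $s$, it selects $z\in Z\cap\Lambda(s)$ and follows $\pi_{\{z\}}$.
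3. Run a job for this policy and $Z$. By (4), we may take $\alpha=\iota\iota_1/4$.

When the check fails, the condition of Lemma 1(2) holds for that round. Consequently, after Step 2,
$$V_{\{\text{wide states}\}}\le14H\iota_1=\beta/4.\tag{5}$$
From now on, "wide" refers to the end of Step 2.

**Step 3: Candidate sets.** For every known $s$ before layer $h$ and every cell $c$, draw $\tilde O(L)$ fresh successors. Let $W(s,c)$ be the union of $\Lambda(s')\cap\mathcal U$ over the sampled successors $s'$ that are known and not wide.

The *candidates* are these sets, the set $W_0$, and all singletons in $\mathcal K\cap\mathcal S_h$. Since $L^9\le S$, each has size $\tilde O(L^5)\le\tilde O(S/L^4)$.

Run the $T$ rounds of Lemma 1 with parameter $\iota_2$, simultaneously for all candidates. At the start of a round, plan for every goal $W\cap\mathcal U$ using one fresh data set. Then process the candidates in turn. While a candidate's policy passes the check for the current $W\cap\mathcal U$ at level $\iota_2$, run a job with $\alpha=\iota_2/4$.

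If no probe is returned, Lemma 1 gives
$$V_{W\cap\mathcal U}\le14\iota_2\quad\text{for every candidate }W.\tag{6}$$

**Cost.** There are $\tilde O(1)$ data sets for planning and candidate construction, each costing $\tilde O(SL)$ episodes. Jobs cost $\tilde O(SL)$ in total because each state is inspected at most once.

Every successful check starts a job, and every failed check ends one of $\tilde O(S)$ loops. Thus checks also cost $\tilde O(SL)$. The per-agent load is
$$\tilde O(SL/K+S/L^3)=\tilde O(S/L^3).$$

### E.3 Correctness

Suppose no probe is returned. Then $R_h\subseteq\mathcal U$ throughout, and (6) gives $V_{R_h\cap W_0}\le\beta$. It remains to prove $V_E<\beta$ for $E=R_h\setminus W_0$.

Suppose instead that a Markov pooled policy $\pi$ has $d^\pi(E)\ge\beta$. Define
$$E'=\{z\in E:d^\pi(z)\ge\beta/(4|E|)\}.$$
Then $d^\pi(E')\ge3\beta/4$. By (5), with probability at least $\beta/2$ the trajectory reaches $E'$ through states that are all known and not wide.

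**Finding where the target enters a list.** No $z\in E$ belongs to $\Lambda(s_0)$. Otherwise, (4) would contradict (6) for $\{z\}$, since $14\iota_2<\iota$. On the other hand, $z\in\Lambda(z)$. So each of the trajectories above has a step at which its endpoint enters the current list.

Averaging over the at most $H$ steps gives a known state $s$ and a cell $c$ with the following property. Play $c$ at $s$, observe $s'$, and then follow $\pi$. With probability at least $\beta/(2H)$, the trajectory stays known, $s'$ is not wide, and its state at layer $h$ is some
$$z\in E'\cap\big(\Lambda(s')\setminus\Lambda(s)\big).$$
Call this a *success with endpoint $z$*. By (4), any particular endpoint has probability less than $1/L$. The policy $\pi$ and the pair $(s,c)$ can be chosen using only what is fixed before the samples of Step 3.

**Collecting distinct targets.** For the analysis, extend each successor sampled from $(s,c)$ by an independent trajectory of $\pi$. Every successful endpoint belongs to $W(s,c)$.

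While fewer than $\beta L/(4H)$ distinct successful endpoints have appeared, the next sample gives a new one with probability at least $\beta/(4H)$. Hence $\tilde O(L)$ samples put at least $\beta L/(4H)$ members of $E'$ into $W(s,c)$. These states remain in $\mathcal U$, so
$$d^\pi\big(W(s,c)\cap\mathcal U\big)\ge\frac{\beta L}{4H}\cdot\frac{\beta}{4|E|}\ge\frac{\beta^2}{64AHL}>14\iota_2 .$$
This contradicts (6). Therefore $V_{R_h}\le2\beta=\epsilon/(4H)$. ∎

## F Proof of Theorem 1 (Upper Bounds)

Each variant has at most $A$ stages, separated by splits. In the last stage we show
$$J^*\le V_G+3\epsilon/4.\tag{7}$$
Step 4 of Algorithm 1 then gives every agent an $\epsilon$-optimal policy, by additive planning.

### F.1 Part (a)

Lemmas 2–5 bound the per-agent cost by
$$\tilde O(S/L^3)=\tilde O(S/K^{3/4}+S^{2/3}).$$

Let $\pi^*$ be a deterministic optimal latent policy. Let $\bar\pi$ play the cell containing the action of $\pi^*$. At a known state outside the signal sets, Assumption 1 bounds the total variation distance between their next-state laws by $2\Delta\delta$.

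Couple their trajectories until they disagree, leave $\mathcal K$, or reach a signal state. Lemmas 2 and 4 give
$$J^*\le V_G+V_{\mathcal S\setminus\mathcal K}+\sum_{h<H}V_{R_h}+2H\Delta\delta\le V_G+3\epsilon/4 .\qquad∎$$

### F.2 Part (b)

We replace Step 3 of Algorithm 1. Set $\eta=\epsilon/(18H^2)$ and $Z_0=G\cup(\mathcal S\setminus\mathcal K)$. We construct sets $Z_j$ contained in layers at most $H-j$, ending with $Z_{H+1}=\varnothing$.

**Constructing the next set.** Given $Z_j$, use additive planning to obtain $f:\mathcal S\to[0,1]$ within $\eta$ of $V_{Z_j}(\cdot)$. Write $v_s=v_{s,f}$.

Apply Lemma 6 to singleton panels, with this one test and $n_0=\lceil S/\sqrt K\rceil$. For known states in the same layer, this gives estimates $I(s,s')$ of $\langle v_s,v_{s'}\rangle$ with error at most $\eta^2/(32A)$.

In each layer below $H-j$, repeatedly select an uncovered known state $s_*$ with $I(s_*,s_*)\ge\eta^2/2$. Cover the two sets
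$$N^\pm=\{s:\pm I(s,s_*)\ge\eta^2/(8A)\}.$$
Let $Z_{j+1}$ be the union of all these sets. Uncovered known states in these layers have $\|v_s\|_2<\eta$.

The selected vectors in one layer have squared norms above $\eta^2/4$, and their pairwise inner products have magnitude at most $5\eta^2/(32A)$. Any $A+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^A$. Thus there are at most $2AH$ sets in total.

**Looking for a probe.** On $N^\pm$ we have $\pm\langle v_s,v_{s_*}\rangle\ge3\eta^2/(32A)$. Since $\|v_{s_*}\|_1\le A$, every average of the contrasts in this set has sup norm at least $\eta^2/(11A^2)$.

Plan to reach each set, with accuracy $\eta/(4AH)$. If an estimated value is at least $\eta/(AH)$, the resulting probe splits a cell at a cost of $\tilde O(1)$ episodes per agent. Otherwise, a union bound gives $V_{Z_{j+1}}\le3\eta$.

**The last stage.** Define $V^*_Z$ as we defined $V_Z$, but maximize over latent policies. Let $s\notin Z_j\cup Z_{j+1}$ be known and lie below layer $H-j$. For every latent action $b$ in a cell $c$,
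$$PV_{Z_j}(s,b)\le\bar PV_{Z_j}(s,c)+3\eta\le V_{Z_j}(s)+3\eta .$$
Backward induction yields, for $s\in\mathcal S_h$,
$$V^*_{Z_j}(s)\le V_{Z_j}(s)+V^*_{Z_{j+1}}(s)+3\eta(H-h).$$
The other cases of this induction are immediate: on $Z_j\cup Z_{j+1}$ the right side is at least one, and at the remaining states the left side is zero. Summing over $j$,
$$J^*\le V^*_{Z_0}\le V_{Z_0}+3H\eta+3H(H+1)\eta\le V_G+\epsilon/4+9H^2\eta .$$
This is (7). Every step takes polynomial time, and each agent runs $\tilde O(1+S/\sqrt K)$ episodes. ∎

### F.3 Part (c)

If the permutations are known, start with singleton cells. Lemma 2 and additive planning prove the claim.

With arbitrary queries, take $\mathcal K=\mathcal S$. Compute $f$ within $\eta$ of $V_G(\cdot)$, where $\eta$ is as in part (b). Divide the states among the agents, and have each agent estimate $\|v_{s,f}\|_\infty$ at its states to accuracy $\eta/4$.

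If an estimate is at least $3\eta/4$, all agents query that state and split a cell as in Lemma 5. Otherwise, every contrast is below $\eta$, and the preceding induction gives $J^*\le V_G+3H\eta$. Each stage uses $\tilde O(1+S/K)$ queries per agent. ∎

## G Proof of Theorem 2 (Lower Bound)

Put $c=10^{-4}$, $w=\log(eK)$, and
$$\lambda=n/D,\qquad m=\lceil\sqrt{Kw}\rceil,\qquad t=\lfloor100K\lambda\rfloor,\qquad M=\log(300m).$$
We have $m\le2\sqrt{Kw}$, $w\le K$, and $M\le7w$. The assumed bound on $n$ gives
$$m/D\le m\lambda\le2c,\qquad mK\lambda^2\le2c^2,\qquad t^2M/m<0.01 .\tag{8}$$

### G.1 The instances

The actions are $0,+,-$. A binary tree leads to $D$ *doors*. Within the tree, action $0$ moves left, and both other actions move right. The next layer contains $D$ *rooms*, and the last contains a success state and a failure state.

Choose the following independently and uniformly:

- a secret door $x^*$;
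- a set $R$ of $m$ rooms;
- a sign $b_z$ for every room;
- a sign $\omega_k$ for every agent.

Regardless of the action, the secret door leads to a uniform room in $R$. Every other door leads to a uniform room among all $D$.

In a room $z\in R$, latent action $b_z$ succeeds and latent action $-b_z$ fails. All other room–action pairs succeed with probability $1/2$. Agent $k$ swaps $+$ and $-$ exactly when $\omega_k=-1$.

Assumption 1 holds with singleton tests and $\Delta=1$, and $J^*=1$. Let $\alpha$ be the probability that an output policy selects $x^*$, averaged over agents. Then
$$\frac1K\sum_k\big(J^*-J^k(\pi^k)\big)\ge\frac{1-\alpha-m/D}{2}.\tag{9}$$

We help the algorithm by revealing, after each episode, which of the agent's actions $+,-$ would have succeeded. This sign is $\omega_kb_z$ in a room $z\in R$ and an independent fair sign elsewhere.

We compare three experiments.

1. The *real* experiment is the one just described.
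2. The *fair* experiment replaces every revealed sign by an independent fair sign.
3. The *null* experiment also makes the secret door lead uniformly to all rooms.

For the comparison, stop each experiment just before the $(t+1)$st use of $x^*$. We compare the joint laws of $x^*$ and the stopped transcript.

### G.2 The real and fair experiments are close

Form a bipartite multigraph on the agents and $R$. Add an edge $(k,z)$ whenever agent $k$ visits $z\in R$. Two parallel edges count as a cycle.

In the real experiment, condition on $x^*$, $R$, and the past. The signs $(\omega,b)$ are uniform subject to the products revealed on earlier edges. Flipping all signs in one component preserves these constraints. Hence an edge joining different components reveals a conditionally fair sign.

The real and fair experiments can therefore be coupled until the first cycle. We bound its probability in the fair experiment.

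Pre-sample $n$ uniform rooms for each agent, to be used in order when it chooses ordinary doors. Let $\Gamma_0$ contain the edges from all these samples that fall in $R$, including unused samples. The observed graph is contained in $\Gamma_0$ together with at most $t$ edges from the secret door.

**Cycles in $\Gamma_0$.** The expected number of cycles with $j$ agents and $j$ rooms is at most $K^jm^j\lambda^{2j}$. By (8), $\Gamma_0$ contains a cycle with probability at most
$$\sum_{j\ge1}(2c^2)^j<0.01 .$$

**Components of $\Gamma_0$.** Any $i$ specified distinct agent–room pairs all appear with probability at most $\lambda^i$. Give a tree the weight
$$e^{\#\text{rooms}}\lambda^{\#\text{edges}}.$$
Fix a room. In the complete bipartite graph, let $x_i$ be the total weight of trees rooted at this room that have depth at most $2i$ and no agent as a leaf.

Choosing the children of the root, and a nonempty set of child rooms for each, gives
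$$x_0=e,\qquad x_{i+1}\le e\exp\!\big(K\lambda(e^{m\lambda x_i}-1)\big).$$
If $x_i\le3$, then (8) implies $x_{i+1}\le e\exp(6mK\lambda^2)<3$.

The component of the fixed room contains such a tree spanning all its rooms. Thus $\mathbb E\,e^{\#\text{rooms in the component}}\le3$. By Markov's inequality and a union bound, some component has more than $M$ rooms with probability at most $3me^{-M}=0.01$.

**Edges from the secret door.** Suppose $\Gamma_0$ is a forest whose components have at most $M$ rooms. Before a secret edge is added, the chosen agent's component is a union of at most $t$ components of $\Gamma_0$. It therefore has at most $tM$ rooms.

The new room is uniform in $R$, given $\Gamma_0$ and the past. The probability that any secret edge closes a cycle is consequently at most $t^2M/m<0.01$. This holds for any adaptive choice of agents.

The real and fair stopped experiments thus have total variation distance at most $0.03$.

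### G.3 The secret door remains hidden

The fair and null stopped experiments differ only in the law of the first $t$ rooms drawn from the secret door. Conditional on being distinct, these rooms form a uniform ordered tuple of distinct rooms in both experiments. In the fair experiment, this uses the uniform choice of $R$. The probability of a repetition is at most $t^2/m$ in either experiment, so their total variation distance is at most $0.01$.

In the null experiment, the full transcript is independent of $x^*$. Hence $\mathbb E\alpha=1/D$, and the expected number of uses of $x^*$ is at most $K\lambda$. The probability of stopping is at most
$$K\lambda/(t+1)\le0.01 .$$

Apply the total variation bounds to the statistic that equals one if the run is stopped and equals $\alpha$ otherwise. In the real experiment, this gives
$$\mathbb E\alpha\le0.05+1/D .$$
By (8) and (9), the expected average suboptimality exceeds $0.4$. Since this is an average over the instances, some fixed instance satisfies the same bound. ∎
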